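\documentclass{article}
\usepackage[a4paper, total={5.5in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Primal-dual damping algorithms for global optimization without noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the primal-dual damping dynamics of Zuo, Osher and Li become a global optimization method when the dual update is preconditioned by the Gibbs weight $\alpha e^{-\beta f}$. No noise is injected, and only the initial point is random. For every $\mathcal C^2$ objective on a torus of any dimension, the final objective value is stochastically dominated by the value at an exact Gibbs sample, up to an explicit error that vanishes with $\alpha$. If the minimum is an isolated critical value, the failure probability remains exponentially small in $\beta$ under Hessian-driven damping of any fixed strength. For the heavy ball with Gibbs-weighted friction on a Morse function, we determine the probability of each local minimizer up to explicit constants, and that of each global minimizer asymptotically exactly. When a target value is given, a sign-changing damping coefficient brings almost every trajectory below the target. The proofs use an explicit phase-space density and make no ergodicity assumption on the underlying Hamiltonian flow.
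\end{abstract}

\section{Introduction}
Momentum has been used in optimization for two reasons. It accelerates convergence, and it is expected to carry the iterates past bad local minima \citep{polyak,agr}. The first effect has a rich theory. For the second, general theorems give convergence to \emph{some} local minimizer \citep{castera,mfo} and do not say which one.

The primal-dual damping (PDD) method of Zuo, Osher and Li \citep{zol} illustrates this gap. They prove convergence for strongly convex functions. They observe that the method finds the global minimizer of the Ackley function, and they remark that, having no stochasticity, it fails on the Griewank, Drop-Wave and Rastrigin functions. Their formulation contains a state-dependent preconditioner $A(x)$ for the dual variable, which they then take to be constant.

In this paper, we prove that a scalar choice of this preconditioner makes PDD a global method for all smooth objectives. Let $f$ be defined on $\TT^d=\RR^d/\mathbb Z^d$. Minimization over a box reduces to this case (Section \ref{sec:tests}). With the identity as primal preconditioner, the PDD dynamics are
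\begin{equation}\label{eq:pdd}
\dot p=A(x)\big(\nabla f(x)-\varepsilon p\big),\qquad \dot x=-(p+\gamma\dot p),
\end{equation}
where $\varepsilon$ is the viscous damping and $\gamma\ge0$ is the Hessian-driven damping. We choose
\begin{equation}\label{eq:gibbsA}
A(x)=\alpha e^{-\beta f(x)},\qquad \alpha,\beta>0 .
\end{equation}
Thus $\varepsilon p$ is a moving average of gradients in which low points count most. The system is autonomous and deterministic, and it has a decreasing energy. Write $f^*=\min f$, $f_\infty=\lim_{t\to\infty}f(x(t))$, and let $\mu_\beta\propto e^{-\beta f}$ be the Gibbs distribution.

\begin{theorem}[Informal]\label{thm:informal}
Let $f$ be smooth, let $x(0)$ be uniform, and let $p(0)$ be an independent standard Gaussian vector.
\begin{enumerate}
\item[(a)] For $\gamma=0$ and every $y\in\RR$,
\[
\PP(f_\infty>y)\le\mu_\beta(f>y)+O(\alpha^{1/5}).
\]
The discrete algorithm inherits this bound as its stepsize tends to zero.
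\item[(b)] Let $\gamma>0$ and let $f^*$ be an isolated critical value. Then $f_\infty=f^*$ with probability at least $1-e^{-\kappa\beta}$ for some $\kappa>0$, if $\beta$ is large and $\alpha$ is small.
\item[(c)] Let $f$ be a Morse function, let $\gamma=0$, and put the weight $e^{-\beta f}$ on $\varepsilon$ instead of $A$. As $\alpha\to0$ and then $\beta\to\infty$, a local minimizer $m$ is selected with probability of exact order $e^{-\beta(f(m)-f^*)}$. Global minimizers are selected in proportion to $\det(\nabla^2f(m))^{-1/2}$.
\item[(d)] Let $\gamma=0$ and $\varepsilon=c-f(x)$, where $c>\int f\,d\mu_\beta$ is a regular value of $f$. Then $f_\infty<c$ for every $\alpha>0$ and almost every initial condition.
\end{enumerate}
The precise statements are Theorem \ref{thm:restate}, Theorem \ref{thm:hessian}, Corollary \ref{cor:morse} and Theorem \ref{thm:target}.
\end{theorem}

The difficulty is the lack of ergodicity. After rescaling time, \eqref{eq:pdd} with small $\alpha$ is a weakly damped Hamiltonian system that starts at high energy and descends slowly through the energy levels. In one dimension, the probability of capture in each well is classical \citep{arnold,neishtadt,brin}. In higher dimensions the corresponding averaging argument needs ergodicity on energy surfaces. This fails for generic Hamiltonians \citep{markus}, so it is either assumed or enforced by adding noise \citep{weber}. We never average over an energy surface. We construct a density whose sinks have total mass at most the Gibbs measure of the bad set, and we integrate its divergence over the set of failing initial conditions. Equidistribution is used only for straight lines on the torus.

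Global convergence for general objectives is well known for noisy dynamics. Examples include Langevin annealing \citep{chs}, state-dependent noise \citep{ery}, and high-resolution Langevin dynamics \citep{cortild}. The weights in part (c) are those of the zero-temperature limit of Gibbs measures \citep{hwang}; see \citep{wangzhu} for recent work on selection by annealing. On the deterministic side, Griewank \citep{griewank} introduced second-order search trajectories steered by a target level, and part (d) follows this idea with a different equation. De Luca and Silverstein \citep{ecd} argue from phase-space volume together with chaotic mixing. Kong and Tao \citep{kong} relate large-step gradient descent on multiscale functions to a Gibbs law, without proving mixing. To our knowledge, none of (a)--(d) was known for noise-free inertial gradient dynamics on general objectives in dimension $d\ge2$.

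Our method is related to the dual Lyapunov theorem of Rantzer \citep{rantzer}, who proves almost global convergence from a density with positive divergence. Rotskoff and Vanden-Eijnden \citep{rve} use the volume contraction of damped Hamiltonian flows to compute densities of states. Lemma \ref{lem:avg} is an elementary velocity averaging estimate in the spirit of \citep{glps}. The new ingredient is the density in Lemma \ref{lem:key}.

Section \ref{sec:pdd} puts the dynamics in a normal form. Section \ref{sec:analysis} contains the main results. Section \ref{sec:tests} applies them to the test functions above, and Section \ref{sec:discussion} discusses their limits.

\section{Primal-dual damping for global optimization}\label{sec:pdd}
In this section, we recall the algorithm and rewrite its continuous limit as a mechanical system with position-dependent friction. Throughout, $f\in\mathcal C^2(\TT^d)$. We allow both $A>0$ and $\varepsilon$ to be smooth functions of the value $f(x)$.

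\subsection{Review of the PDD algorithm}
With both stepsizes equal to $h$ and extrapolation parameter $\omega\ge0$, the algorithm of \citep{zol} is
\begin{equation}\label{eq:alg}
p^{n+1}=\frac{p^n+hA\nabla f(x^n)}{1+h\varepsilon A},\qquad
x^{n+1}=x^n-h\big(p^{n+1}+\omega(p^{n+1}-p^n)\big),
\end{equation}
where $A$ and $\varepsilon$ are evaluated at $x^n$. Its limit as $h\to0$ and $h\omega\to\gamma$ is \eqref{eq:pdd}. A fixed $\omega$, such as the value $\omega=1$ in the experiments of \citep{zol}, corresponds to $\gamma=0$.

\subsection{PDD dynamics with position-dependent friction}
For $V\in\mathcal C^2(\TT^d)$ and $a\in\mathcal C^1(\TT^d)$, consider on $\TT^d\times\RR^d$ the system
\begin{equation}\label{eq:sys}
\dot x=v-\gamma\nabla V(x),\qquad \dot v=-\nabla V(x)-a(x)v .
\end{equation}
We denote its vector field by $X$ and its flow by $\Phi_t$. The flow is complete because $X$ grows linearly in $v$. With the energy $H=V(x)+|v|^2/2$, we have
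\begin{equation}\label{eq:basic}
X\cdot\nabla H=-a|v|^2-\gamma|\nabla V|^2,\qquad \dv X=-d\,a-\gamma\Delta V .
\end{equation}

\begin{proposition}\label{prop:normal}
Suppose $\gamma\varepsilon A\le1/2$. Let $\psi$ be a primitive of $\tilde A=A/(1-\gamma\varepsilon A)$, viewed as a function of $f$. Up to a change of time, which is trivial for $\gamma=0$, the dynamics \eqref{eq:pdd} are \eqref{eq:sys} with
\[
v=-p,\qquad V=\psi(f),\qquad a=\varepsilon\tilde A .
\]
If $\varepsilon>0$ everywhere, then $f_\infty$ exists and is a critical value of $f$, and $H$ decreases to $\psi(f_\infty)$.
\end{proposition}
\begin{proof}
Equation \eqref{eq:pdd} reads $\dot v=-A\nabla f-\varepsilon Av$ and $\dot x=(1-\gamma\varepsilon A)v-\gamma A\nabla f$. Dividing both by $1-\gamma\varepsilon A$ gives \eqref{eq:sys}. If $a>0$, then \eqref{eq:basic} and LaSalle's principle show that every limit point has $v=0$ and $\nabla V=0$. The last claim follows since $\psi'>0$.
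\end{proof}

\begin{example}[Gibbs preconditioner]\label{ex:pre}
Let $A=\alpha e^{-\beta f}$, let $\varepsilon>0$ be constant, and let $\gamma=0$. Then $V=-\alpha e^{-\beta f}/\beta$ and $a=\alpha\varepsilon e^{-\beta f}$.
\end{example}

\begin{example}[Gibbs friction]\label{ex:fri}
Let $A=\alpha$ and $\gamma=0$, and replace $\varepsilon$ by $\varepsilon e^{-\beta f}$. Then $V=\alpha f$ and $a=\alpha\varepsilon e^{-\beta f}$. After rescaling time, this is the heavy ball equation
\[
\ddot x+\sqrt\alpha\,\varepsilon e^{-\beta f(x)}\dot x+\nabla f(x)=0
\]
with initial velocity $-p(0)/\sqrt\alpha$.
\end{example}

\begin{example}[Target level]\label{ex:tar}
Let $A=\alpha e^{-\beta f}$, $\varepsilon=c-f$ and $\gamma=0$. Then $a=\alpha(c-f)e^{-\beta f}$. The system gains energy above the level $c$ and loses energy below it.
\end{example}

\section{Density analysis}\label{sec:analysis}
In this section, we prove the main results by studying \eqref{eq:sys}. Integrals are taken with respect to Lebesgue measure unless a measure is shown, and we identify densities with measures. Let
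\[
M_\theta(v)=(2\pi\theta)^{-d/2}e^{-|v|^2/(2\theta)},\qquad \bar a=\int_{\TT^d}a,\qquad \|q\|_{H^1}=\|q\|_2+\|\nabla q\|_2 .
\]
The distance from free motion at temperature $\theta$ is measured by
\[
\iota(\theta)=\frac{\|\nabla V\|_\infty}{\theta}+\frac{\|a\|_\infty+\gamma\|\nabla V\|_\infty+\gamma\|\Delta V\|_\infty}{\sqrt\theta}.
\]
We use two general lemmas, which are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:liouville}
Let $\rho$ be locally Lipschitz, with $\rho$ and $\dv(\rho X)$ integrable. For every Borel set $S$,
\begin{equation}\label{eq:liouville}
\int_0^T\!\!\int(\one_S\circ\Phi_t)\dv(\rho X)\,dt=\int(\one_S-\one_S\circ\Phi_T)\,\rho .
\end{equation}
If $S$ is invariant, then $\int_S\dv(\rho X)=0$. If $S$ is closed and forward invariant and $\rho\ge0$, then $\int_S\dv(\rho X)\le0$.
\end{lemma}

\begin{lemma}\label{lem:avg}
Let $q\in\mathcal C^1(\TT^d)$ have mean zero, and suppose $0<\iota=\iota(\theta)\le1$. Put $t_0=\iota^{-2/5}\theta^{-1/2}$. There is a $\mathcal C^1$ function $\chi$ with $\|\chi\|_1\le t_0\|q\|_1$, $|\chi|\le t_0\|q\|_\infty M_\theta$, and
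\[
\|q(x)M_\theta(v)-\dv(\chi X)\|_1\le3d\,\|q\|_{H^1}\,\iota^{1/5}.
\]
In particular, $|\int_SqM_\theta|\le3d\|q\|_{H^1}\iota^{1/5}$ for every invariant set $S$.
\end{lemma}

Our density is a mixture of thermal densities over all temperatures below $\theta$. For a level $s\in\RR$, define
\[
g_r=(2\pi r)^{-d/2}e^{-(H-s)/r}=e^{-(V-s)/r}M_r,
\]
and, on $\{H>s\}$,
\[
\varphi(H)=\int_0^\theta g_r\,\frac{dr}{r},\qquad K=(V-s)\int_0^\theta g_r\,\frac{dr}{r^2}.
\]

\begin{lemma}\label{lem:key}
For every $\gamma\ge0$,
\begin{equation}\label{eq:gr}
\dv(g_rX)=2a\,r\partial_rg_r-2a\,\frac{V-s}{r}\,g_r+\gamma\,rM_r\,\Delta e^{-(V-s)/r}.
\end{equation}
If $\gamma=0$, then on $\{H>s\}$,
\begin{equation}\label{eq:key}
\dv\big(\varphi(H)X\big)=2a\,(g_\theta-K).
\end{equation}
The function $K$ has the sign of $V-s$, and
\begin{equation}\label{eq:sink}
\int_{\RR^d}K(x,v)\,dv=e^{-(V(x)-s)/\theta}\qquad\text{whenever }V(x)>s .
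\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:basic},
\[
\dv(g_rX)=a\,g_r\Big(\frac{|v|^2}{r}-d\Big)+\gamma\,g_r\Big(\frac{|\nabla V|^2}{r}-\Delta V\Big).
\]
Also $2r\partial_rg_r=g_r\big(|v|^2/r-d+2(V-s)/r\big)$. This gives \eqref{eq:gr}. On $\{H>s\}$ we have $g_r\to0$ as $r\to0$, so integrating \eqref{eq:gr} against $dr/r$ gives \eqref{eq:key}. For $V>s$, the left side of \eqref{eq:sink} is $\int_0^\theta(V-s)r^{-2}e^{-(V-s)/r}dr=e^{-(V-s)/\theta}$.
\end{proof}

The function $\varphi(H)$ is singular at $H=s$. When we use it on $\{H\ge s+b\}$ with $b>0$, we apply Lemma \ref{lem:liouville} to $\varphi(\max\{H,s+b\})$. Level sets of $H$ have measure zero.

\subsection{Continuous time analysis}
We first compare the energy of the trajectory with the potential at a sample from the friction profile.

\begin{theorem}\label{thm:main}
Let $\gamma=0$, $a\ge0$ and $\bar a>0$, and put $\mu=a/\bar a$. Let $(x(0),v(0))$ have density $M_\theta(v)$, with $\iota=\iota(\theta)\le1$. For all $s\ge\min V$, $b>0$ and $T\ge1/\bar a$, the energy $H_T$ at time $T$ satisfies
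\[
\PP(H_T>s+b)\le\mu(V>s)+4d\,\|\mu-1\|_{H^1}\,\iota^{1/5}+\frac{\Lambda}{2\bar aT},
\]
where $\Lambda=\big(2+2(s-\min V)/b\big)^{d/2}\log(1+2\theta/b)$.
\end{theorem}
\begin{proof}
Let $G=\{H>s+b\}$ and $u=T^{-1}\int_0^T\one_G\circ\Phi_t\,dt$. Since $H$ is nonincreasing, $\one_G\circ\Phi_T\le u\le\one_G$. Hence $\PP(H_T>s+b)\le\int uM_\theta$, and \eqref{eq:liouville} gives
\begin{equation}\label{eq:almost}
\Big|\int u\dv(\rho X)\Big|\le\frac1T\int_G|\rho| .
\end{equation}

We first bound the mass of $\varphi(H)$. Put $\lambda=\frac12b/(b+s-\min V)$. On $G$,
\[
H-s\ge(1-\lambda)b+\lambda\big(|v|^2/2+\min V-s\big)=b/2+\lambda|v|^2/2 .
\]
So $\int_Gg_r\le\lambda^{-d/2}e^{-b/(2r)}\le\lambda^{-d/2}\,r/(r+b/2)$, and therefore $\int_G\varphi(H)\le\Lambda$.

Now take $\rho=\varphi(H)$ in \eqref{eq:almost}, and write $w=e^{-(V-s)/\theta}$, so that $g_\theta=wM_\theta$. By \eqref{eq:key}, \eqref{eq:sink} and $0\le u\le1$,
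\[
\int u\,\mu\,wM_\theta\le\int_Gu\,\mu K+\frac{\Lambda}{2\bar aT}\le\int_{\{V>s\}}w\,d\mu+\frac{\Lambda}{2\bar aT}.
\]
Since $w<1$ exactly on $\{V>s\}$, we also have $\int u\,\mu\,(1-w)M_\theta\le\int_{\{V>s\}}(1-w)\,d\mu$. Adding the two inequalities yields
\begin{equation}\label{eq:exact}
\int u\,\mu\,M_\theta\le\mu(V>s)+\frac{\Lambda}{2\bar aT}.
\end{equation}

It remains to remove the factor $\mu$ on the left. Apply Lemma \ref{lem:avg} to $q=\mu-1$, and \eqref{eq:almost} to $\rho=\chi$:
\[
\Big|\int u\,qM_\theta\Big|\le\|q\|_{H^1}\big(3d\,\iota^{1/5}+t_0/T\big).
\]
Since $\iota\ge\bar a/\sqrt\theta$ and $\bar aT\ge1$, we have $t_0/T\le\iota^{3/5}\le\iota^{1/5}$. This completes the proof.
\end{proof}

\subsection{Discrete time analysis}
The next proposition transfers such bounds to the algorithm.

\begin{proposition}\label{prop:discrete}
Fix $\omega\ge0$, and let $V$ and $a$ be as in Proposition \ref{prop:normal} with $\gamma=0$. Suppose $a>0$ on $\{V<s\}$. If a trajectory of \eqref{eq:sys} enters $\{H<s\}$, then for all small $h$ the iterates \eqref{eq:alg} with the same initial point satisfy $\limsup_nV(x^n)<s$.
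\end{proposition}
\begin{proof}
Choose $T$ and $s'<s$ with $H_T<s'$. The iteration is a consistent one-step method for \eqref{eq:sys}, so for small $h$ some iterate has $H<s'$. We show that for small $h$ a step from $\{H\le s'\}$ cannot increase $H$.

Write the step as $(x,v)\mapsto(x',v')$, and put $e=v'-v$, $a=a(x)$ and $L_V=\|\nabla^2V\|_\infty$. Then $h\nabla V(x)=-e-hav'$ and $x'-x=h(v'+\omega e)$. Taylor's formula gives
\begin{align*}
H'-H&\le-\langle e+hav',v'+\omega e\rangle+L_Vh^2\big(|v'|^2+\omega^2|e|^2\big)+\langle e,v'\rangle-\tfrac12|e|^2\\
&\le-h\big(a-h\omega a^2/4-hL_V\big)|v'|^2-\big(\tfrac12-L_Vh^2\omega^2\big)|e|^2,
\end{align*}
where we used $ha|e||v'|\le|e|^2+h^2a^2|v'|^2/4$. On the compact set $\{V\le s'\}$, the function $a$ has a positive lower bound. So the right side is nonpositive for small $h$.
\end{proof}

\begin{theorem}[Restatement of Theorem \ref{thm:informal}(a)]\label{thm:restate}
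Let $f\ge0$, $|\nabla f|\le L$ and $\|\nabla^2f\|\le L$. Consider Example \ref{ex:pre} or Example \ref{ex:fri} with $\alpha(L+\varepsilon)\le1$. Let $x(0)$ be uniform and $p(0)$ an independent standard Gaussian vector. Put
\[
Z=\int_{\TT^d}e^{-\beta f},\qquad R=4d\,(1+\beta L)\,Z^{-1/2}\big(\alpha(L+\varepsilon)\big)^{1/5}.
\]
Then, for all $y\in\RR$ and $\eta>0$,
\begin{align}
\PP(f_\infty>y)&\le\mu_\beta(f>y)+R,\label{eq:dom}\\
\PP(f_\infty>f^*+\eta)&\le(1+\beta L)^{d/2}e^{-\beta\eta}+R.\label{eq:tail}
\end{align}
For every fixed $\omega\ge0$, the algorithm \eqref{eq:alg} satisfies
\[
\limsup_{h\to0}\PP\Big(\limsup_{n\to\infty}f(x^n)\ge y\Big)\le\mu_\beta(f\ge y)+R .
\]
\end{theorem}
\begin{proof}
In both examples $\mu=\mu_\beta$ and $\iota(1)\le\alpha(L+\varepsilon)$. Since $\mu_\beta\le1/Z$ and $|\nabla\mu_\beta|\le\beta L\mu_\beta$, we have $\|\mu_\beta-1\|_{H^1}\le(1+\beta L)Z^{-1/2}$. For $y\ge f^*$, apply Theorem \ref{thm:main} with $s=\psi(y)$, and let $T\to\infty$ and then $b\to0$. This gives \eqref{eq:dom}, which is trivial for $y<f^*$.

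Expanding $f$ at a minimizer gives
\begin{equation}\label{eq:Z}
\int e^{-\beta(f-f^*)}\ge\Big(\int_{-1/2}^{1/2}e^{-\beta Lt^2/2}dt\Big)^d\ge(1+\beta L)^{-d/2}.
\end{equation}
For the last step, use Jensen's inequality if $\beta L\le4$, and restrict to $|t|\le(\beta L)^{-1/2}$ otherwise. This proves \eqref{eq:tail}.

Finally, \eqref{eq:dom} at levels increasing to $y$ gives $\PP(f_\infty\ge y)\le\mu_\beta(f\ge y)+R$. The discrete bound follows from Proposition \ref{prop:discrete} and Fatou's lemma.
\end{proof}

\begin{remark}
By \eqref{eq:tail}, the set of failing initial conditions has vanishing measure under $M_1$ as $\alpha\to0$ and then $\beta\to\infty$. So the failure probability tends to zero for every absolutely continuous initial law.
\end{remark}

\begin{remark}\label{rem:time}
Theorem \ref{thm:main} also bounds the time. Suppose $f^*=0$, and fix $d$, $L$ and $\varepsilon$. Given $\eta,\zeta\in(0,1/2)$, take the least $\beta$ with $(1+\beta L)^{d/2}e^{-\beta\eta}\le\zeta$. Then $1/Z$ and $e^{\beta\eta}$ are polynomial in $1/\eta$ and $1/\zeta$. Take $s=\psi(\eta)$ and $s+b=\psi(2\eta)$. With $1/\alpha$ and $T$ also polynomial, we get $f(x(t))\le2\eta$ for all $t\ge T$ with probability at least $1-3\zeta$. No factor of the form $e^{\beta\cdot(\text{barrier height})}$ appears.
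\end{remark}

\subsection{Hessian-driven damping}
For $\gamma>0$, the last term of \eqref{eq:gr} is as large as the friction terms and has no sign. It has mean zero in $x$, so it can be averaged at high temperatures. At low temperatures we absorb it with a steeper density.

\begin{theorem}\label{thm:hessian}
Let $f\in\mathcal C^3(\TT^d)$ be nonnegative, and suppose that $f^*$ is an isolated critical value. Fix constants $\gamma,\varepsilon>0$. There are $\kappa,\beta_0>0$ such that, for $\beta\ge\beta_0$ and $0<\alpha\le e^{-\beta}$, the dynamics \eqref{eq:pdd}--\eqref{eq:gibbsA} with the initial law of Theorem \ref{thm:restate} satisfy
\[
\PP(f_\infty=f^*)\ge1-e^{-\kappa\beta}.
\]
\end{theorem}
The proof is in Appendix \ref{app:hessian}.

\subsection{Selection of local minimizers}
We next estimate the probability of an individual well. The friction profile may be arbitrary, and constant friction is included.

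\begin{theorem}\label{thm:wells}
Let $\mu$ be a positive $\mathcal C^1$ probability density on $\TT^d$. Consider \eqref{eq:sys} with $\gamma=0$, $V=\alpha f$, $a=\alpha'\mu$ and initial density $M_1$. Let $W$ be a connected component of $\{f<c\}$, and let $P_W$ be the probability of entering the forward invariant set $\mathcal W=\{x\in W,\ H<\alpha c\}$. For every $y<c$, as $\alpha,\alpha'\downarrow0$ at any relative rate,
\[
\int_W\Big(\frac{c-f}{c-f^*}\Big)^{d/2}d\mu-o(1)\le P_W\le\int_W\Big(\frac{c-f}{c-y}\Big)^{d/2}d\mu+\mu(f>y)+o(1).
\]
\end{theorem}
\begin{proof}
The set $S=\bigcup_{t\ge0}\Phi_{-t}\mathcal W$ is invariant, and $S\cap\{H<\alpha c\}=\mathcal W$. Put $S'=S\cap\{H>\alpha c\}$. Take $\theta=1$, $s=\alpha y$ and $\rho=\varphi(\max\{H,\alpha c\})$. On $\mathcal W$ we have $\dv(\rho X)=-d\,a\,\varphi(\alpha c)$. So $\int_S\dv(\rho X)=0$ becomes
\begin{equation}\label{eq:balance}
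\int_{S'}\mu g_1=\int_{S'}\mu K+\frac d2\,\varphi(\alpha c)\int_{\mathcal W}\mu .
\end{equation}
As $\alpha\to0$,
\[
\varphi(\alpha c)\sim\frac{\Gamma(d/2)}{(2\pi\alpha(c-y))^{d/2}},\qquad
\int_{\mathcal W}\mu=\int_W\frac{(2\pi\alpha(c-f))^{d/2}}{\Gamma(d/2+1)}\,d\mu .
\]
Hence the last term of \eqref{eq:balance} tends to $\int_W\big((c-f)/(c-y)\big)^{d/2}d\mu$.

The left side of \eqref{eq:balance} is $\int_S\mu M_1+o(1)$, because $g_1/M_1\to1$ uniformly and the volume of $\mathcal W$ tends to zero. Since $\iota(1)\to0$, Lemma \ref{lem:avg} shows that it equals $P_W+o(1)$.

By \eqref{eq:sink}, $\int_{S'}\mu K\le\mu(f>y)$, which gives the upper bound. For $y=f^*$ we have $K\ge0$, which gives the lower bound.
\end{proof}

\begin{corollary}\label{cor:morse}
Let $f$ be a Morse function, and consider Example \ref{ex:fri} with initial density $M_1$. For a local minimizer $m$, let
\[
w_m=\frac{e^{-\beta f(m)}\det(\nabla^2f(m))^{-1/2}}{\sum_{m'}e^{-\beta f(m')}\det(\nabla^2f(m'))^{-1/2}},
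\]
where the sum is over all local minimizers. Let $c>f(m)$ be any level such that $m$ is the only critical point in its component of $\{f<c\}$. As $\alpha\to0$ and then $\beta\to\infty$,
\[
\Big(\frac{c-f(m)}{c-f^*}\Big)^{d/2}-o(1)\le\frac{\PP(x(t)\to m)}{w_m}\le1+o(1).
\]
In particular, the ratio tends to $1$ for every global minimizer.
\end{corollary}
\begin{proof}
The critical points are isolated, so every trajectory converges to one of them. If $W$ is the component of $m$, then $\PP(x(t)\to m)=P_W$. Laplace's method gives $\int_W\phi\,d\mu_\beta=(\phi(m)+o(1))w_m$ for bounded continuous $\phi$. It also gives $\mu_\beta(f>y)=o(w_m)$ for $y>f(m)$. Apply Theorem \ref{thm:wells}, and then let $y\downarrow f(m)$.
\end{proof}

\begin{remark}
For a double well in one dimension, the classical capture probabilities \citep{neishtadt,brin} are proportional to $\int_Wa\sqrt{c-f}$, where $c$ is the barrier level. This formula gives exactly the lower constant in Corollary \ref{cor:morse}.
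\end{remark}

\subsection{Almost sure convergence with a target level}
With positive damping, every nondegenerate local minimizer attracts an open set, so the failure probability cannot be zero in general. Negative damping above a target level removes these attractors. One might expect it to create limit cycles or chaotic attractors in their place. The next theorem shows that it does not. It has no small parameter.

\begin{theorem}\label{thm:target}
Consider \eqref{eq:sys} with $\gamma=0$ and $V=\psi(f)$, where $\psi'>0$. Let $c$ be a regular value of $f$. Suppose that $a>0$ on $\{f<c\}$, $a<0$ on $\{f>c\}$, and $\bar a>0$. Then almost every trajectory enters $\{H<\psi(c)\}$, its velocity tends to zero, and $f(x(t))$ converges to a critical value smaller than $c$.
\end{theorem}
\begin{proof}
Put $s=\psi(c)$.

\emph{Step 1: capture.} Since $V\le H$ and $a\ge0$ on $\{V\le s\}$, we have $\dot H\le2\|a\|_\infty(H-s)_+$. So the compact set $\{H\le s\}$ is forward invariant, and $H$ is nonincreasing there. Suppose that $H\equiv s$ along a trajectory for $t\in[0,1]$. If $v\ne0$ at some time, then $V<s$ and $\dot H<0$ at that time. So $v\equiv0$, which forces $V=s$ and $\nabla V=0$. This is impossible because $c$ is regular. Hence $\Phi_1$ maps $\{H\le s\}$ into $\{H<s\}$. By compactness, it also maps $\{H\le s+b\}$ into $\{H<s\}$ for some $b>0$.

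Along a trajectory in $\{H<s\}$, the friction has a positive lower bound, and LaSalle's principle gives the conclusion. It remains to show that the closed, forward invariant set
\[
S=\{z:\ H(\Phi_tz)\ge s+b\text{ for all }t\ge0\}
\]
has measure zero.

\emph{Step 2: the density has no sinks.} The signs of $a$ and $K$ are opposite. Lemma \ref{lem:liouville} and \eqref{eq:key} therefore give
\begin{equation}\label{eq:nosink}
\int_S|aK|\le-\int_Sa\,g_\theta .
\end{equation}
The integrand $|aK|$ increases with $\theta$ and is positive outside the null set $\{f=c\}$. So it suffices to show that the right side has nonpositive upper limit as $\theta\to\infty$.

\emph{Step 3: high temperature.} We have $g_\theta/M_\theta\to1$ uniformly and $\iota=\iota(\theta)\to0$. Apply Lemma \ref{lem:avg} to $q=a-\bar a$. Since $\bar a>0$,
\[
\int_Sa\,g_\theta\ge\int_SqM_\theta-o(1)\ge\int_S\dv(\chi X)-o(1).
\]
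The function $t_0\|q\|_\infty M_\theta-\chi$ is nonnegative, so Lemma \ref{lem:liouville} gives
\[
\int_S\dv(\chi X)\ge-t_0\|q\|_\infty\|\dv(M_\theta X)\|_1 .
\]
Finally, $\dv(M_\theta X)=M_\theta\big(v\cdot\nabla V/\theta+a|v|^2/\theta-d\,a\big)$ has $L^1$ norm at most $2d\sqrt\theta\,\iota$. The last right side is thus at least $-2d\|q\|_\infty\iota^{3/5}$, which tends to zero.
\end{proof}

\begin{corollary}\label{cor:target}
Consider Example \ref{ex:tar} with any $\alpha>0$. Suppose that $\|\nabla^2f\|\le L$, that $f$ has no critical value in $(f^*,c]$, and that
\[
\frac{d}{2\beta}\log(1+\beta L)<c-f^* .
\]
Then $f(x(t))\to f^*$ for almost every initial condition. For every absolutely continuous initial law and fixed $\omega$, the iterates \eqref{eq:alg} satisfy $\limsup_nf(x^n)<c$ with probability tending to one as $h\to0$.
\end{corollary}
\begin{proof}
The inequality $\int\mu_\beta\log\mu_\beta\ge0$ and \eqref{eq:Z} give $\beta\int(f-f^*)\,d\mu_\beta\le\frac d2\log(1+\beta L)$. Hence $\int f\,d\mu_\beta<c$, which means $\bar a>0$. Apply Theorem \ref{thm:target} and Proposition \ref{prop:discrete}.
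\end{proof}

\section{Test functions}\label{sec:tests}
To minimize a smooth function $F$ over $[-r,r]^d$, put
\[
f(x)=F(r\cos2\pi x_1,\dots,r\cos2\pi x_d)+\text{const},\qquad x\in\TT^d,
\]
with the constant chosen so that $f\ge0$. Global minimizers of $f$ map to global minimizers of $F$ on the box.

The Griewank, Drop-Wave and Rastrigin functions, on which \citep{zol} reports failure, are real analytic. The corresponding $f$ is then real analytic on a compact manifold, so it has finitely many critical values. Theorems \ref{thm:restate} and \ref{thm:hessian} show that, for each fixed $\gamma\ge0$, the dynamics with preconditioner \eqref{eq:gibbsA} converge to the global minimum value with probability as close to one as desired. Corollary \ref{cor:target} gives probability one when a target close to $f^*$ is used. The Ackley function is not $\mathcal C^2$ at its minimizer, so it is covered only after smoothing there. We report no numerical experiments.

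\section{Discussion}\label{sec:discussion}
We have shown that the absence of noise does not prevent PDD from finding global minima. The friction profile plays the role that the stationary distribution plays in annealing, and this holds whether or not the conservative motion is ergodic.

The results have limits. The time bound is exponential in the dimension, as any guarantee for all smooth functions must be \citep{ny}, and we do not claim an advantage over exhaustive search. The polynomial bound in Remark \ref{rem:time} uses the normalization $f^*=0$; otherwise $Z$ contains the factor $e^{-\beta f^*}$. The stepsize threshold for the discrete algorithm is not quantified. We also do not know whether \eqref{eq:dom} holds with constant one when $\gamma>0$. Finally, Lemma \ref{lem:key} holds equally on $\RR^d$, but Lemma \ref{lem:avg} uses the torus. Extending the theorems to coercive objectives on $\RR^d$ would require a substitute for the equidistribution of straight lines.

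\appendix
\section{Transport lemmas}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:liouville}}
Let $J_t=\det D\Phi_t$. For $\rho\in\mathcal C^1_c$, Liouville's formula gives
\[
\partial_t\big[(\rho\circ\Phi_{-t})J_{-t}\big]=-\big(\dv(\rho X)\circ\Phi_{-t}\big)J_{-t}.
\]
Integrating over $S\times[0,T]$ and changing variables gives \eqref{eq:liouville}. Mollification extends it to compactly supported Lipschitz $\rho$. In general, multiply $\rho$ by $\xi(v/n)$, where $\xi\in\mathcal C_c^\infty$ equals one on the unit ball. Since $|X|\le C(1+|v|)$, the extra term in the divergence is at most $C|\rho|\one_{\{|v|\ge n\}}$, and we may let $n\to\infty$.

The invariant case is immediate. Suppose that $S$ is closed and forward invariant and $\rho\ge0$. Then the right side of \eqref{eq:liouville} is nonpositive, and $\one_S\circ\Phi_t$ decreases to $\one_S$ as $t\downarrow0$. Divide by $T$ and let $T\to0$. \qed

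\subsection{Proof of Lemma \ref{lem:avg}}
Put $\ell=t_0\sqrt\theta=\iota^{-2/5}\ge1$, and define
\[
\chi=M_\theta(v)\int_0^{t_0}\Big(1-\frac t{t_0}\Big)q(x-tv)\,dt,\qquad
\bar q=\frac1{t_0}\int_0^{t_0}q(x-tv)\,dt .
\]
The two bounds on $\chi$ are immediate. Integration by parts in $t$ gives $v\cdot\nabla_x\chi=(q-\bar q)M_\theta$. By Parseval's identity and $\hat q(0)=0$,
\[
\int\bar q^{\,2}M_\theta=\sum_{k\ne0}\frac{|\hat q(k)|^2}{t_0^2}\int_0^{t_0}\!\!\int_0^{t_0}e^{-2\pi^2|k|^2\theta(t-t')^2}dt\,dt'\le\frac{\|q\|_2^2}{\ell}.
\]
Hence $\|\bar qM_\theta\|_1\le\|q\|_2\,\iota^{1/5}$.

The remaining part of $\dv(\chi X)$ is
\[
-(\nabla V+av)\cdot\nabla_v\chi-d\,a\chi-\gamma\nabla V\cdot\nabla_x\chi-\gamma\chi\Delta V .
\]
We use $\nabla M_\theta=-vM_\theta/\theta$ and $\int|v|^2M_\theta=d\theta$, and we integrate first in $x$. Writing $B=\|\nabla V\|_\infty$, the $L^1$ norm of this part is at most
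\begin{align*}
&t_0\Big(B\sqrt{d/\theta}+2d\|a\|_\infty+\gamma\|\Delta V\|_\infty\Big)\|q\|_1\\
&\qquad+\Big(t_0^2\big(B+\sqrt{d\theta}\,\|a\|_\infty\big)+t_0\gamma B\Big)\|\nabla q\|_1\le2d\,\ell^2\iota\,\|q\|_{H^1}.
\end{align*}
Since $\ell^2\iota=\iota^{1/5}$, the estimate follows. The last claim follows from Lemma \ref{lem:liouville}. \qed

\section{Proof of Theorem \ref{thm:hessian}}\label{app:hessian}
Replacing $f$ by $f-f^*$ and $\alpha$ by $\alpha e^{-\beta f^*}$, we may assume $f^*=0$. Constants $C$ depend only on $f$, $d$, $\gamma$ and $\varepsilon$, and $\beta$ is always taken large. In particular $\gamma\varepsilon\alpha\le1/2$, so Proposition \ref{prop:normal} applies and $A\le\tilde A\le2A$. Normalize $\psi(+\infty)=0$, and put $\mu=a/\bar a$. Then
\[
|V|\le2\alpha/\beta,\qquad |\nabla^jV|\le C\alpha\beta^{j-1}\quad(j=1,2,3).
\]
By \eqref{eq:Z}, $\bar a\ge\alpha\beta^{-C}$, and so $\|\mu-1\|_{H^1}\le\beta^C$. Since $\psi''\le-\beta\psi'$,
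\begin{equation}\label{eq:lap}
\Delta V\le\tilde A\,(\Delta f-\beta|\nabla f|^2).
\end{equation}

Choose $\delta\in(0,1]$ such that $f$ has no critical value in $(0,\delta]$. The failure set $S=\{f_\infty>0\}$ is invariant, and $H>\psi(\delta)$ on $S$. We must bound $\int_SM_1$. Put
\[
C_0=d\varepsilon+\gamma\max\Delta f,\qquad k=1+\frac{C_0}{\varepsilon},\qquad \eta=\frac{\delta}{6k},\qquad E=e^{\beta\delta/(4k)}.
\]
Note that $k>d$ and $\alpha E\le1$.

\subsection{Low temperature}
Let $s=\psi(\eta)$ and $\rho=(H-s)^{-k}$. On $S$,
\[
H-s\ge\psi(2\eta)-\psi(\eta)\ge\alpha\eta e^{-2\beta\eta}\ge\alpha e^{-3\beta\eta}.
\]
Where $|v|^2\ge\alpha$, we have $|v|^2/4\le H-s\le|v|^2$. These two bounds give
\[
\int_S\rho\le C\alpha^{d/2-k}e^{3k\beta\eta}=C\alpha^{d/2-k}e^{\beta\delta/2}.
\]
By \eqref{eq:basic} and \eqref{eq:lap}, $\dv(\rho X)\ge\rho\tilde AD$ on $S$, where
\[
D=k\varepsilon\frac{|v|^2}{H-s}-C_0+\gamma\beta|\nabla f|^2 .
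\]
We have the following four estimates.
\begin{itemize}
\item If $|v|^2\ge\alpha$, then $D\ge k\varepsilon-C_0=\varepsilon$.
\item If $f\le\eta$, then $|v|^2\ge2(H-s)$, so $D\ge0$.
\item If $\eta\le f\le\delta$, then $|\nabla f|$ is bounded below, so $D\ge0$ for large $\beta$.
\item If $f>\delta$, then $\tilde AD\ge-2C_0\alpha e^{-\beta\delta}$.
\end{itemize}
Lemma \ref{lem:liouville}, with $\rho$ truncated at $H=\psi(\delta)$, gives $\int_S\dv(\rho X)=0$. Therefore
\[
\int_{S\cap\{|v|^2\ge\alpha\}}a\,|v|^{-2k}\le2C_0\alpha e^{-\beta\delta}\int_S\rho\le C\alpha^{1+d/2-k}e^{-\beta\delta/2}.
\]
Now $M_{\alpha E}\le C(\alpha E)^{k-d/2}|v|^{-2k}$, and the set $\{|v|^2<\alpha\}$ has mass at most $CE^{-d/2}$ under $M_{\alpha E}$. Dividing by $\bar a$ and using $E^k=e^{\beta\delta/4}$, we obtain
\begin{equation}\label{eq:low}
\int_S\mu M_{\alpha E}\le CE^{-d/2}+\beta^Ce^{-\beta\delta/4}.
\end{equation}

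\subsection{High temperature}
Now define $g_\theta$ with level $s=0$, and let $P(\theta)=\int_S\mu g_\theta$ for $\theta\in[\alpha E,1]$. Since $\int_S\dv(g_\theta X)=0$, equation \eqref{eq:gr} gives
\[
\theta P'(\theta)=\int_S\mu\,\frac V\theta\,g_\theta-\frac{\gamma}{2\bar a}\int_Sq_\theta M_\theta,\qquad q_\theta=\theta\,\Delta e^{-V/\theta}.
\]
The first term is at most $C\alpha/\theta$ in absolute value. The function $q_\theta$ has mean zero and $\|q_\theta\|_{H^1}\le C\alpha\beta^2$. Also $\iota(\theta)\le C\beta\sqrt{\alpha/\theta}\le1$ in this range. Lemma \ref{lem:avg} therefore yields
\[
|\theta P'(\theta)|\le\beta^C(\alpha/\theta)^{1/10},\qquad\text{and so}\qquad P(1)\le P(\alpha E)+\beta^CE^{-1/10}.
\]
At both endpoints $1\le g_\theta/M_\theta\le2$. One more application of Lemma \ref{lem:avg}, with $q=\mu-1$ and $\theta=1$, gives
\[
\int_SM_1\le P(1)+\beta^C\alpha^{1/10}\le2\int_S\mu M_{\alpha E}+\beta^CE^{-1/10}.
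\]
By \eqref{eq:low}, this is at most $e^{-\kappa\beta}$ for large $\beta$, with $\kappa=\delta/(80k)$. \qed

\end{document}
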